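# When cyclical cooperation leads to early exclusion in repeated group interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expelling free-riders early sustains cycles of cooperation in repeated public goods games. However, an excluder who waits may leave the cost of expulsion to somebody else, so it is unclear why exclusion should be early. Here the exclusion round is a heritable trait, drawn from a finite set and evolving under replicator dynamics. Delay can occur in every Nash equilibrium. Nevertheless, if only the first excluder to act pays, all rounds but the earliest are eliminated from almost every initial state. If simultaneous excluders all pay, the same holds in groups of three, and in larger groups under explicit bounds on the exclusion cost. Under both rules, whenever the earliest excluders can invade defectors, they are also selected if cooperation starts from a sufficiently small mixed minority. Some restriction is necessary when simultaneous excluders all pay: in very large groups, three rounds can coexist stably although each alone leads almost surely to full defection.

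## 1. Introduction

Joint enterprises invite free-riding, and one of the most direct remedies is to remove the free-rider. Sasaki and Uchida [1] showed that such exclusion can spread among defectors, because it enlarges the shares of those who remain. Later work studied excluders who act one after another [2], the competition of exclusion with punishment [3], and indirect exclusion [4].

Liu, Xiao, Chen and Szolnoki [5] brought timing into this theory. In their repeated public goods game, excluders pay for monitoring and expel the defectors in a prescribed round. If that round is early enough, cooperators, defectors and excluders replace one another cyclically.

The exclusion round is a parameter of that model. Would early exclusion arise if the round were itself under selection? There is reason to doubt it. An excluder who waits pays nothing for expulsion if another member has already acted, as in a war of attrition over the supply of a public good [6, 7]. To our knowledge, the competition between exclusion rounds has not been analysed.

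In this work we let any finite number of rounds compete. Equilibrium analysis confirms the incentive to wait. Under the conditions of Theorem 2, however, almost every trajectory eliminates all delay. These conditions cover all parameters when only the first excluder pays. For the payment rule of [5], they cover the main example of that paper, with all ten rounds competing, at every cost for which its cycle exists. The mechanism is that defectors and excluders are rarely common at the same time, so a waiting excluder seldom has anybody to rely on.

## 2. Model and Methods

**(a) The game.** Groups of $N\ge3$ players are drawn from an infinite well-mixed population. As in [5], payoffs are evaluated over $R=1/(1-w)$ rounds, where $w$ is the continuation probability. In each round, all players except defectors contribute $c>0$. The total is multiplied by $F\in(1,N)$ and shared among those still present.

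The strategies are cooperation ($C$), defection ($D$), and excluder types $E_1,\dots,E_m$, with integer exclusion rounds $1\le\varsigma_1<\dots<\varsigma_m\le R$. Every excluder pays a monitoring cost $\sigma>0$. Defectors are expelled at the earliest exclusion round represented in their group, and receive nothing from that round on. Expulsion costs $c_E>0$ per defector, under one of two rules.

* *Synchronous exclusion.* Each excluder with the earliest round in the group pays. For $m=1$ this is the model of [5].
* *Sequential exclusion.* Those excluders act in random order and only the first pays, in the spirit of [2].

**(b) Replicator dynamics.** Let $x,y,z_s$ be the frequencies of $C,D,E_s$. Put
$$z=\sum_s z_s,\qquad u_j=1-z_1-\dots-z_j,\qquad u_0=1,\qquad U=u_m=x+y.$$
With $\varsigma_{m+1}=R+1$, define
$$d=N-2,\quad k=(N-1)c_E,\quad b=\frac{Fc(N-1)}N,\quad b_j=b(\varsigma_{j+1}-\varsigma_j),\quad B=\sum_{j=1}^m b_j,$$
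$$a=R(F-1)c-b(\varsigma_1-1),\qquad \lambda=B-a=Rc\Big(1-\frac FN\Big)>0,\qquad \alpha=a-k-\sigma .$$
Writing $P_s$ for the average payoff of $E_s$, we have
$$P_D-P_C=\Phi-a,\qquad P_s-P_C=y(\Psi-h_s)-\sigma, \tag{1}$$
where
$$\Phi=\sum_{j=1}^m b_ju_j^{d+1},\qquad \Psi=\sum_{j=1}^m b_ju_j^d,\qquad h_s=\sum_{j=1}^{s-1}b_ju_j^d+ke_s .$$
Here $e_s=u_{s-1}^d$ for synchronous exclusion, and $e_s=\int_0^1(u_{s-1}-\theta z_s)^d\,d\theta$ for sequential exclusion. The two parts of $h_s$ measure the loss from waiting and the expected cost of acting.

The frequencies obey
$$\dot x=x(P_C-\bar P),\qquad \dot y=y(P_D-\bar P),\qquad \dot z_s=z_s(P_s-\bar P),$$
where $\bar P$ is the mean payoff. A *Nash equilibrium* is a state in which no strategy earns more than $\bar P$. "Almost every" refers to Lebesgue measure on the simplex.

The inequality $\alpha>0$ says that $E_1$ invades $D$, and is the early-exclusion condition of [5]. When it holds, the edges $C\to D\to E_1\to C$ form a heteroclinic cycle $\Gamma$. Equation (1) and all theorems are proved in the Electronic Supplementary Material.

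## 3. Results

**(a) Delay at equilibrium.** We first ask whether waiting can pay.

**Theorem 1.** *Let $\alpha>0$ and $m\ge2$. Put $u_*=(a/B)^{1/(N-1)}$, and let $e_*$ be the value of $e_1$ at $z_1=1-u_*$. Under either rule, if*
$$(k+b_1)u_*^d<ke_*, \tag{2}$$
*then every Nash equilibrium contains an excluder type other than $E_1$.*

*Under synchronous exclusion the Nash equilibrium is unique, whether or not (2) holds. It satisfies*
$$u_s=\max(q_s,U)\quad(s<m),\qquad q_s=\prod_{j=1}^s\Big(\frac{k}{k+b_j}\Big)^{1/d}, \tag{3}$$
*where $U$ is determined by $\Phi=a$.*

Since $e_*>u_*^d$, condition (2) holds when $k/b_1$ is large. For consecutive rounds, (3) is a truncated geometric distribution of delays.

The earliest type can be an arbitrarily small minority of the excluders. Take synchronous exclusion, $N=3$, all rounds $1,\dots,R$, and $k=a/2$. As $R\to\infty$ we have $z_1\le b/(k+b)\to0$, while $z\ge1-u_*$, a positive constant.

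**(b) Selection of the earliest round.** Put $L_s=k+b_1+\dots+b_{s-1}$. We call round $\varsigma_s$ *contending* if
$$a\min(B,L_s)\le kB .$$
The contending rounds form an initial segment that contains $\varsigma_1$. If $\varsigma_1=1$ and $\alpha>0$, a round is contending exactly when
$$\frac{c_E}{c}\ge(\varsigma_s-1)\,\frac{F(F-1)}{N-F}. \tag{4}$$

**Theorem 2.** *Let the number of rounds be arbitrary, and assume one of the following:*

1. *exclusion is sequential;*
2. *exclusion is synchronous and $N=3$;*
3. *exclusion is synchronous and only one round is contending;*
4. *exclusion is synchronous, $N\le10$, and at most two rounds are contending.*

*Then, for almost every initial state,*
$$\int_0^t yz\,d\tau=O(\log t)\qquad(t\to\infty), \tag{5}$$
*and $z_s/z_1\to0$ exponentially for every $s\ge2$. For these states, the $\omega$-limit set is $\Gamma$ if $\alpha>0$, and is the vertex $D$ if $\alpha<0$.*

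Estimate (5) explains the outcome. Timing is selected only while defectors are present, and waiting pays only while other excluders are common. Defectors are common for a positive fraction of the time, but they are common together with excluders for only a logarithmic amount of time. Selection therefore favours the round that is best for a lone excluder. In the example following Theorem 1, it eliminates types that make up nearly all the excluders of the unique equilibrium.

Consider the main parameters of [5], namely $N=5$, $F=3$, $c=1$ and $w=0.9$, with synchronous exclusion and all ten rounds. The condition $\alpha>0$ forces $c_E<5$, whereas by (4) the third round contends only if $c_E\ge6$. Theorem 2 thus applies to every pair of costs for which the cycle exists. This includes $c_E=4.5$ and $\sigma=0.1$, where (2) holds.

For $m=1$ and $\alpha>0$, the theorem also implies that the oscillation described in [5] as an interior limit cycle cannot be an attracting one.

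**(c) Synchronous exclusion in groups of any size.** For a population emerging from defection, the restrictions in Theorem 2 can be dropped.

**Theorem 3.** *Let $\alpha>0$, with either rule and arbitrary $N\ge3$ and $m$. Fix a mixture $p$ of $C,E_1,\dots,E_m$ with all weights positive. For all sufficiently small $\varepsilon>0$, the orbit starting at $(1-\varepsilon)D+\varepsilon p$ has $\omega$-limit set $\Gamma$, and $z_s/z_1\to0$ exponentially for $s\ge2$.*

The restrictions cannot be dropped from Theorem 2 itself.

**Theorem 4.** *There are parameters with synchronous exclusion, $m=3$ and $\alpha<0$ for which all five strategies coexist at an asymptotically stable equilibrium. For the same parameters, if only one of the three rounds is available, almost every orbit converges to $D$.*

## 4. Discussion

Liu et al. [5] found that early exclusion produces cycles. Theorems 2 and 3 give conditions under which the converse holds: the cycling population selects the earliest available round, although nobody sanctions those who hesitate.

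It is known that replicator dynamics can eliminate equilibrium strategies. Viossat [8] constructed a seven-strategy game in which the entire support of the unique equilibrium disappears from almost all initial states. In the present model, elimination results from the timing of sanctions and involves arbitrarily many types.

The proof builds on the classical use of volume in game dynamics [9, 10], and on average Lyapunov functions for heteroclinic cycles [10]. Positive divergence is also the basis of Rantzer's criterion for almost global convergence [11]. The new step is to show that volume, measured in logarithmic coordinates, expands at a rate controlled by $yz$. The region that orbits can reach grows only polynomially, and this forces (5).

We have not settled almost global selection for synchronous exclusion with $\alpha>0$ outside cases 2–4. The example in Theorem 4 has $\alpha<0$ and needs very large groups and very long games, so it marks a mathematical limit rather than a realistic scenario. Mutation, finite populations and round-dependent monitoring costs also remain to be studied.

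---

# Electronic Supplementary Material

Section 1 derives the payoffs and equilibria. Section 2 proves Theorem 2, and Section 3 proves Theorems 3 and 4. The letters $M$ and $\gamma$ denote positive constants that may change from line to line.

## 1. Payoffs and equilibria

### 1.1 Replicator dynamics

Put $\varsigma_0=1$. For $0\le j\le m$, let block $j$ consist of the $\varsigma_{j+1}-\varsigma_j$ rounds starting at $\varsigma_j$. Defectors take part in block $j$ exactly when their group contains none of $E_1,\dots,E_j$.

In each round a contributor earns $(F-1)c$, less $Fc/N$ for each defector present. In block $j$, the expected loss per round is $byu_j^d$ for $C$ and for $E_s$ with $s>j$. It is zero for $E_s$ with $s\le j$. A defector's expected income per round in that block is $b(u_j-y)u_j^d$.

An $E_s$ player pays to expel a given defector if none of the other $d$ co-players acts before her. This has probability $e_s$. For the sequential rule, this is seen by giving the players independent uniform priorities and conditioning on her priority $\theta$. Her expected expulsion cost is therefore $kye_s$. Summing over blocks gives (1).

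Put $K=\sum_s z_se_s\ge0$. Since $\sum_sz_s\sum_{j\ge s}b_ju_j^d=\Psi-\Phi$, we obtain
$$\bar f:=\bar P-P_C=y(\Psi-a-kK)-\sigma z, \tag{S1}$$
$$P_s-\bar P=y(a+kK-h_s)-\sigma U. \tag{S2}$$
As $h_1\le k$, it follows that
$$P_1-\bar P\ge(a-k)y-\sigma U=\alpha y-\sigma x. \tag{S3}$$

### 1.2 Equilibrium analysis

*Proof of Theorem 1.* Consider a Nash equilibrium. If $y=0$, then $C$ beats every excluder, so $x=1$. But then $D$ earns more than $C$. Hence $y>0$, and (S3) gives $x>0$. Thus $\Phi=a<B$ and $z>0$. By (1), every round in use minimises $h_s$.

If $E_1$ is the only excluder type present, then $u_j=u_*$ for $j\ge1$. Consequently $h_1=ke_*$ and $h_2=(k+b_1)u_*^d$. Under (2) this contradicts the minimality of $h_1$.

For synchronous exclusion, $h_1=k$ and
$$h_{s+1}-h_s=(k+b_s)u_s^d-ku_{s-1}^d .$$
If $z_s=0$, this difference is positive, so $z_{s+1}=0$. The types present are therefore $E_1,\dots,E_r$ for some $r$. Equality of their $h_s$ gives $u_s=q_s$ for $s<r$. If $r<m$, then $h_{r+1}\ge h_r$ gives $U\ge q_r$. This proves (3).

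Under (3), $\Phi$ is continuous and strictly increasing in $U$. At $U=1$ it equals $B>a$. At $U=0$ it is at most
$$\sum_{s<m}b_sq_s^d=k\sum_{s<m}(q_{s-1}^d-q_s^d)<k<a,$$
where $q_0=1$. Hence $\Phi=a$ has exactly one solution $U\in(0,1)$. Equation (S2) then forces $y=\sigma U/(a-k+kK)$, which lies in $(0,U)$.

Conversely, this state has $h_s\ge k$, with equality for the types present, and $P_C=P_D$. By (S2) it is a Nash equilibrium. ∎

## 2. Global dynamics

### 2.1 Estimates along an orbit

Write $I(t)=\int_0^ty\,d\tau$ and $J(t)=\int_0^tyz\,d\tau$.

**Lemma 1.** *Every interior orbit satisfies, for $t\ge0$ and $s\ge2$,*
$$I(t)\ge\gamma t-M\log\frac1{x(0)y(0)}, \tag{S4}$$
$$\log\frac{z_s(t)}{z_1(t)}\le\log\frac{z_s(0)}{z_1(0)}-b_1I(t)+MJ(t). \tag{S5}$$
*The constants do not depend on the orbit.*

*Proof.* By (1) and (S1),
$$\dot x/x\ge\sigma z-My,\qquad \dot y/y\ge\lambda-M(y+z).$$
Integrating and using $x,y\le1$ gives
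$$\sigma\int_0^tz\le-\log x(0)+MI,\qquad \lambda t\le-\log y(0)+M\Big(I+\int_0^tz\Big).$$
These imply (S4). Since $h_s=L_s+O(z)$, the derivative of $\log(z_s/z_1)$ is $y(h_1-h_s)\le-b_1y+Myz$. This gives (S5). ∎

**Lemma 2.** *Under synchronous exclusion, if $\varsigma_s$ is not contending, then $z_s\to0$ exponentially along every interior orbit.*

*Proof.* Constants may now depend on the orbit. The hypothesis gives $a>k$. From (S3) and $z_1\le1$ we get $\sigma t\ge(a-k)I-M$.

Put $v=u_{s-1}^d$. Since the $u_j$ are nonincreasing in $j$, we have $h_s\ge L_sv$ and $\Psi-h_s\le(B-L_s)v$. Hence
$$\log z_s\le\log\frac{z_s}{z_1}\le M+\int_0^ty\,(k-L_sv),$$
$$\log z_s\le\log\frac{z_s}{x}\le M+\int_0^ty\,[(B-L_s)v-a+k].$$
If $L_s\ge B$, the second bound is at most $M-(a-k)I$. Otherwise, average the two bounds with weights $1-L_s/B$ and $L_s/B$. The terms in $v$ cancel, leaving $M-(aL_s/B-k)I$. In both cases the coefficient of $I$ is negative, and (S4) finishes the proof. ∎

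### 2.2 Expansion of volume

Put $p_0=y$ and $p_s=z_s$. The coordinates $X_j=\log(p_j/x)$ map the interior of the simplex diffeomorphically onto $\mathbb R^{m+1}$. In them the dynamics is $\dot X_j=f_j$, where $f_0=\Phi-a$ and $f_s=y(\Psi-h_s)-\sigma$. Write $\partial_j=\partial/\partial p_j$ and
$$Q=K+\sum_{1\le i<s\le m}z_iz_s\,\partial_ie_s .$$

**Lemma 3.** *Under either rule, almost every orbit satisfies*
$$k\int_0^tyQ\,d\tau\le(m+3)\log t+M\qquad(t\ge1),$$
*with $M$ depending on the orbit.*

*Proof.* Let $\mathcal D=\sum_jp_j\partial_j$. Then $\partial/\partial X_j=p_j(\partial_j-\mathcal D)$. Since $\bar f=\sum_jp_jf_j$,
$$\operatorname{div}_Xf=\sum_jp_j\partial_jf_j-(\mathcal D\bar f-\bar f).$$
The function $f_0$ does not depend on $y$, and $u_j$ does not depend on $z_s$ when $j<s$. The first sum is therefore $y(\mathcal D\Psi-k\sum_sz_s\partial_se_s)$. By (S1), $\mathcal D\bar f-\bar f=y(\mathcal D\Psi-k\mathcal DK)$. Thus
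$$\operatorname{div}_Xf=ky\Big[\mathcal DK-\sum_sz_s\partial_se_s\Big]=ky\Big[Q-\sum_sz_s(1-z_s)\partial_se_s\Big]\ge kyQ,$$
because $\partial_se_s\le0$.

Let $\phi_t$ be the flow, and let $G(t,X)$ be the integral of the divergence along the orbit of $X$ up to time $t$. Fix a ball $\mathcal B\subset\mathbb R^{m+1}$. The field $f$ is bounded, so $\phi_t(\mathcal B)$ lies in a ball of radius $O(1+t)$. Liouville's formula gives
$$\int_{\mathcal B}e^{G(t,X)}\,dX=\operatorname{vol}\phi_t(\mathcal B)\le M(1+t)^{m+1}.$$
Hence $\sum_{n\ge1}n^{-(m+3)}e^{G(n,X)}$ is integrable over $\mathcal B$, and so is finite almost everywhere. For such $X$ we have $G(n,X)\le(m+3)\log n+M$. The divergence is bounded, so this extends to real $t\ge1$. Countably many balls cover $\mathbb R^{m+1}$. ∎

**Lemma 4.** *There is $\gamma>0$ with $Q\ge\gamma z$ on the whole simplex in each of these cases: sequential exclusion; synchronous exclusion with $N=3$; synchronous exclusion with $m=1$; synchronous exclusion with $m=2$ and $N\le10$.*

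*Proof.* We have $Q=z+O(z^2)$. By compactness it suffices to show that $Q>0$ whenever $z>0$.

For sequential exclusion, $z_se_s=\int_{u_s}^{u_{s-1}}v^d\,dv$. Therefore
$$Q=\sum_s\int_{u_s}^{u_{s-1}}\big[v^d-d(1-u_{s-1})v^{d-1}\big]dv=zU^d+d\sum_s\int_{u_s}^{u_{s-1}}(u_{s-1}-v)v^{d-1}dv>0 .$$
The second equality holds because $v^d-d(1-v)v^{d-1}$ is the derivative of $-(1-v)v^d$.

For synchronous exclusion,
$$Q=\sum_sz_s\varphi(u_{s-1}),\qquad\varphi(v)=v^d-d(1-v)v^{d-1}.$$
If $N=3$, this equals $zU+\sum_sz_s^2$. If $m=1$, it equals $z$.

Let $m=2$ and $d\le8$, so that $Q=z_1+z_2\varphi(u_1)$. Positivity is clear unless $0<z_1<1$ and $\varphi(u_1)<0$. In that case use $z_2\le u_1$ and put $\tau=dz_1/u_1$, which gives
$$Q\ge z_1+u_1\varphi(u_1)=z_1u_1^d\big[(1+\tau/d)^d+d/\tau-d\big].$$
For $d\le5$, the bracket is at least $1+\tau+d/\tau-d\ge1+2\sqrt d-d>0$.

For $6\le d\le8$, the bracket is plainly positive if $\tau\le1$. If $\tau>1$, the bound $1/\tau\ge1.2-0.36\tau$ gives $d(1-1/\tau)\le2.88\tau-1.6$. Also $(1+\tau/d)^d\ge1+\tau+5\tau^2/12$. The bracket is thus at least $5\tau^2/12-1.88\tau+2.6$, which is positive because its discriminant is negative. ∎

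### 2.3 The heteroclinic cycle

For $\alpha>0$ define
$$V=\Big(\alpha+\frac k3\Big)\log x+\sigma\,\frac{\alpha+2k/3}{\alpha+k}\log y+\lambda\log z_1 .$$

**Lemma 5.** *Let $\alpha>0$. With constants independent of the interior orbit,*
$$V(t)\le V(0)-\gamma t+M\Big(1+J(t)+\int_0^t(z-z_1)\Big). \tag{S6}$$
*If $z-z_1\to0$ and $V\to-\infty$, the $\omega$-limit set is $\Gamma$.*

*Proof.* The growth rates of $(x,y,z_1)$ at the vertices $C$, $D$ and $E_1$ are, respectively,
$$(0,\lambda,-\sigma),\qquad(-\lambda,0,\alpha),\qquad(\sigma,-\alpha-k,0).$$
So $\dot V$, a polynomial in the frequencies, takes the negative values
$$-\frac{\lambda\sigma k}{3(\alpha+k)},\qquad-\frac{\lambda k}3,\qquad-\frac{\sigma k}3$$
at these vertices. One of $x,y,z$ is at least $1/3$, so the distance to the nearest of the three vertices is $O(xy+xz+yz+z-z_1)$. Hence
$$\dot V\le-\gamma+M(xy+xz+yz+z-z_1).$$
By (1), (S1) and (S2), $\dot y=\lambda xy+O(yz)$ and $\dot z=-\sigma xz+O(yz)$. Thus $\int_0^t(xy+xz)\le M(1+J)$, and (S6) follows.

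Under the last two hypotheses, the $\omega$-limit set lies in $\Gamma$. Motion along its edges is strictly one-way: $\dot y=\lambda xy$ on $CD$, $\dot z_1\ge\alpha yz_1$ on $DE_1$, and $\dot x=\sigma xz_1$ on $E_1C$.

The $\omega$-limit set of a bounded orbit is compact, connected and invariant, and the flow restricted to it is chain recurrent [12]. It is therefore a vertex or all of $\Gamma$. An interior orbit cannot converge to one of the vertices, because at each of them an absent strategy has positive growth rate. ∎

### 2.4 Proof of Theorem 2

In cases 1 and 2, Lemma 4 gives $Q\ge\gamma z$. In cases 3 and 4, it gives this inequality on the face where only contending rounds occur. Since $Q$ is a polynomial in $z_1,\dots,z_m$, it follows that
$$Q\ge\gamma z-M\sum_{\varsigma_s\text{ not contending}}z_s$$
on the whole simplex. By Lemma 2, the last sum is integrable in time. In all four cases, Lemma 3 therefore yields $J(t)=O(\log t)$ for almost every orbit.

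For such an orbit, (S4) and (S5) show that $z_s/z_1\to0$ exponentially for $s\ge2$. If $\alpha>0$, then (S6) gives $V\to-\infty$, and Lemma 5 identifies the limit set as $\Gamma$.

If $\alpha<0$, then (S2) gives $\dot z_1/z_1\le\alpha y+Myz$. By (S4), $z_1\to0$, and hence $z\to0$. The derivative of $\log(y/x)$ then tends to $\lambda>0$, so the orbit converges to $D$. ∎

## 3. Groups of arbitrary size

### 3.1 Emergence from defection

*Proof of Theorem 3.* Constants may depend on $p$ but not on $\varepsilon\le1/4$. Let $M_0$ bound the absolute values of all growth rates, and put $t_0=\log(1/\varepsilon)/(2M_0)$.

For $t\le t_0$ we have $1-y\le\sqrt\varepsilon$. Hence $I(t)\ge t/2$ and $J(t)\le\sqrt\varepsilon\,t$. For $t\ge t_0$, (S4) gives $I(t)\ge\gamma t-Mt_0\ge\gamma t-2MI(t)$. After decreasing $\gamma$, we have $I(t)\ge\gamma t$ for all $t\ge0$.

By (S5) and (S6), there is $\eta>0$, independent of $\varepsilon$, with the following property. On any interval $[0,T]$ throughout which $J(t)\le\eta t$,
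$$z_s/z_1\le Me^{-\gamma t}\quad(s\ge2),\qquad V(t)\le V(0)+M-\gamma t, \tag{S7}$$
with constants independent of $T$.

Take $\sqrt\varepsilon<\eta$, and suppose there is a first time $T>0$ with $J(T)=\eta T$. Then $T>t_0$. On $[0,T]$, (S7) gives $z\le Mz_1$ and $xyz_1\le\delta(\varepsilon)$, where $\delta(\varepsilon)\to0$ as $\varepsilon\to0$ because $V(0)\to-\infty$.

Let $0<\theta<1$. We have $y^{1+\theta}\ge y-\theta$ and $xy^\theta z_1\le(xyz_1)^\theta$. So (S3) gives
$$\frac d{dt}(y^\theta z_1)\ge y^\theta z_1(\alpha y-\sigma x-M_0\theta)\ge\alpha yz_1-(\alpha+M_0)\theta-\sigma\delta(\varepsilon)^\theta .$$
Integrating, and using $0\le y^\theta z_1\le1$, we obtain
$$\eta=\frac{J(T)}T\le M\Big(\frac1{t_0}+\theta+\delta(\varepsilon)^\theta\Big),$$
with $M$ independent of $\theta$. Choosing first $\theta$ and then $\varepsilon$ small gives a contradiction. Thus (S7) holds for all time, and Lemma 5 completes the proof. ∎

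### 3.2 A stable equilibrium with three rounds

*Proof of Theorem 4.* We first treat $a,b_1,b_2,b_3,\sigma$ as free parameters, with $k=1$. For large $d$, choose the point
$$z_1=10/d,\qquad z_2=2/d,\qquad z_3=1/2 .$$
Using the values of $u_j$ at this point, set
$$b_1=u_1^{-d}-1,\qquad b_2=(u_1/u_2)^d-1,\qquad b_3=2U^{-d-1},\qquad a=\Phi .$$
Then $h_1=h_2=h_3=1$ and $2\le a<B$. Put $A=a-1+K>0$. By (1) and (S2), each $\sigma\in(0,A)$ gives an interior equilibrium with $y=\sigma U/A$.

Use the coordinates $\xi_s=\log z_s$ and $\log(y/x)$. The Jacobian at the equilibrium, divided by $y$, is
$$\begin{pmatrix}H+\mathbf 1g^{T}&(A-\sigma)\mathbf 1\\-\ell^{T}/y&0\end{pmatrix},$$
where $H_{si}=-\partial h_s/\partial\xi_i$, $g=\nabla_\xi K$, $\ell=-\nabla_\xi\Phi$ and $\mathbf 1=(1,1,1)^T$. The matrix $H$ is strictly lower triangular, so $H^3=0$.

Put $\kappa=(A-\sigma)/y$, which takes every positive value as $\sigma$ ranges over $(0,A)$. The matrix determinant lemma gives the characteristic polynomial
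$$\mu^4+a_1\mu^3+a_2\mu^2+a_3\mu+a_4=\mu^4-\sum_{j=0}^2(g^TH^j\mathbf 1)\,\mu^{3-j}+\kappa\sum_{j=0}^2(\ell^TH^j\mathbf 1)\,\mu^{2-j}.$$

Let $\beta=\exp(-10)$ and $K_0=\tfrac12\exp(-12)$. As $d\to\infty$, direct differentiation gives
$$H_{21},H_{31}\to10,\qquad H_{32}\to2\beta,\qquad K\to K_0,\qquad g\to K_0(-10,-2,1)^T.$$
Moreover $\ell_s=(d+1)z_s\sum_{j\ge s}b_ju_j^d$, so $\ell_1$ and $\ell_2$ stay bounded while $\ell_3\to\infty$.

Choose $\sigma$ so that $\kappa\ell_3=\nu K_0$, where $\nu=(20\beta+K_0)/(10+2\beta)<3\beta$. The coefficients then converge to
$$a_1=11K_0,\qquad a_2=(\nu+10-2\beta)K_0,\qquad a_3=K_0^2,\qquad a_4=20\beta\nu K_0 .$$
These limits are positive and satisfy
$$\frac{a_3}{a_1}+\frac{a_1a_4}{a_3}=\frac{K_0}{11}+220\beta\nu<K_0\Big(\frac1{11}+1320\exp(-8)\Big)<K_0<a_2 .$$
By the Routh–Hurwitz criterion, all eigenvalues have negative real part for large $d$. Also $\alpha=\kappa y-K\to-K_0<0$, because $\kappa\to0$. Fix a $d$ for which both conclusions hold. They persist under small changes of the $b_j$.

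It remains to realise these parameters in the game. Take $b>0$ small, and replace each $b_j$ by $bn_j$, where $n_j=\lceil b_j/b\rceil$. Set
$$\varsigma_1=1,\qquad\varsigma_2=1+n_1,\qquad\varsigma_3=1+n_1+n_2,\qquad R=n_1+n_2+n_3 .$$
Since $0<a/B<1$, there is $F\in(1,N)$ with $N(F-1)/[(N-1)F]=a/B$. Put $c=bN/[F(N-1)]$, $c_E=1/(N-1)$ and $w=1-1/R$. This game has the required stable equilibrium.

If only round $\varsigma_s$ is available, the invasion rate $\alpha$ is replaced by $\alpha-b(\varsigma_s-1)<0$. Case 3 of Theorem 2 then shows that almost every orbit converges to $D$. ∎
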